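# A Complete Criterion for Value of Information in Auditable Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation is material if losing it lowers the best attainable utility. Carey, Lee and Evans gave conditions on a possibly insoluble causal graph under which every observation can be material. We give a necessary and sufficient condition, which applies to each observation separately and can be checked in polynomial time. It is valid for every graph satisfying their hypotheses. It is also valid whenever each directly observed action is an argument of the utility, regardless of what is observed or forgotten. The proof uses rare tests that a decision cannot distinguish from ordinary play. We also obtain a six-vertex graph on which the criterion of Lee and Bareinboim is incomplete.

## 1 Introduction

The graph of a decision problem records what each decision may look at. It can also reveal what a decision can afford to ignore. Suppose that a market signal $Z$ influences demand $C$, and that a supplier $W$ sees the signal. Two retailers $X$ and $X'$ see both signal and demand, and $X'$ also sees the supplier's action. Joint profit $Y$ depends on demand and the three actions:

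$$Z\to C,\quad Z\to W,\quad \{Z,C\}\to X,\quad \{Z,C,W\}\to X',\quad \{C,W,X,X'\}\to Y. \tag{1}$$

The signal can matter to $X$, who may use it to work out what the supplier did. One might expect it to matter to $X'$ too, as a way of predicting $X$. It never does. There is always an optimal policy in which $X$ responds only to the values of $C$ and $W$, and $X'$ sees both.

Deductions of this kind shrink the search for an optimal policy. They are also used to study an agent's incentives to respond to sensitive attributes or human instructions (Everitt et al., 2021). A graphical criterion is *complete* if it makes every such deduction that the graph permits.

Completeness is difficult when decisions forget relevant information, because one decision can signal to another. Carey, Lee and Evans (2024) overcame this under a strong assumption on every observation in the graph. We obtain a complete criterion for a much larger class, which we call *auditable*. It contains their graphs, and also every graph in which the utility may depend directly on the actions.

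Section 2 fixes notation and Section 3 reviews earlier criteria. Section 4 states and proves the main result, with two constructions deferred to the appendices. Section 5 discusses consequences and limits, and Section 6 concludes.

## 2 Setup

### 2.1 Decision problems

A *scoped graph* is a finite DAG whose vertices are decisions and chance vertices. One chance vertex $Y$ is the utility. The parents $C_X$ of a decision $X$ are its *contexts*. We represent a bidirected edge by an additional chance root.

A *model* gives every vertex a finite domain, real-valued for $Y$, and makes each chance vertex a function of its parents and independent noise. A *policy* makes each decision a function of its contexts. Randomised policies do no better, since expected utility is affine in each decision rule. A context $Z$ is *material* for $X$ if the maximum expected utility (MEU) falls when $X$ must ignore $Z$.

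Non-ancestors of $Y$ do not affect the MEU, so we assume they have been deleted. We fix a topological order.

### 2.2 Auditable graphs

The *family* of a vertex consists of it and its parents. A chance vertex is *latent* if it is not a context, and *private* if it is a context of exactly one decision. A decision is *observed* if it is a context.

**Definition 1.** A set $\mathbf S\ni Y$ is *secure* if:

- **(S1)** every member has a directed path to $Y$ within $\mathbf S$;
- **(S2)** every chance context in $\mathbf S$ begins a sequence $U_0,U_1,\dots,U_n=Y$ in which $U_1,\dots,U_n$ are latent and each consecutive pair lies in the family of a chance vertex of $\mathbf S$;
- **(S3)** every observed decision in $\mathbf S$ has a private context in $\mathbf S$, and has all its children in $\mathbf S$.

The graph is *auditable* if, for some secure $\mathbf S$, every observed decision outside $\mathbf S$ is a parent of $Y$. We call these decisions *priced*.

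The set $\{Y\}$ is always secure. A union of secure sets is secure, and the largest one is found in polynomial time by repeatedly deleting vertices that violate (S1)–(S3).

## 3 Review of earlier criteria

### 3.1 Single-decision and soluble graphs

With one decision, d-separation gives a complete criterion (Lee and Bareinboim, 2020; Everitt et al., 2021). For soluble graphs, in which relevant past information is remembered, van Merwijk, Carey and Everitt (2022) proved that the reduction of Nilsson and Lauritzen (2000) is complete for chance contexts. They force decisions to relay information by a recursion over information edges. We borrow that idea, although we cannot use their backward induction.

### 3.2 Insoluble graphs

Mahajan and Tatikonda (2015) and Lee and Bareinboim (2020) give sufficient conditions for discarding observations. Berker et al. (2026) study the value of information in a fixed game tree, whereas we quantify over all models on a graph. The closest result to ours is the following.

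**Theorem (Carey, Lee and Evans, 2024).** Let $\mathbf X$ be the set of decisions. Let $\lceil\cdot\rceil$ close a set under adding decisions whose contexts it contains. Suppose that for every decision $X$ and every $Z\in C_X$:

- **(A)** $X$ is an ancestor of $Y$;
- **(B)** $Z$ is d-connected to $Y$ given $\{X\}\cup C_X\setminus\{Z\}$;
- **(C)** a new parent $\pi_X$ of $X$ is d-connected to $Y$ given $\lceil(\mathbf X\cup C_{\mathbf X\setminus\{Z\}})\setminus\{Z\}\rceil$.

Then each context of each decision is material in some model.

Those authors identify an obstacle to going further: a policy can superimpose a missing observation on actions that were intended to carry something else. Our construction is designed to prevent this.

## 4 Main result

### 4.1 Theorem statement and proof overview

Definition 2 below specifies, from the graph alone, which contexts are *needed*.

**Theorem 1.** In an auditable graph, a context $Z$ is material for $X$ in some model if and only if $Z$ is needed by $X$. This can be decided in polynomial time.

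Section 4.2 defines the criterion and recovers the theorem above. Section 4.3 proves that unneeded contexts are immaterial. Section 4.4 shows that a needed context has value if certain behaviour can be imposed on the decisions. Section 4.5 replaces the imposed behaviour by incentives.

### 4.2 The needed contexts

Fix a secure set $\mathbf S$ as in Definition 1. We will *mark* edges into decisions, one per step. The following notions refer to the current marking.

Let $A_X$ be the set of marked parents of $X$. The *live* vertices form the smallest set that contains $\mathbf S$, the parents of its chance members, and the marked parents of its decisions. Every observed decision is live, and every live unobserved decision has a live chance child.

For a chance vertex $Z$, a *$Z$-chain* is a path $W_1\to\dots\to W_m$ of priced decisions along marked edges, with $Z\in C_{W_1}\cap A_{W_m}$. Its initial segment $W_1,\dots,W_j$ is a *witness* for $Z$ if $j=m=1$, or if $j<m$ and $Z\in C_{W_{j+1}}$. Informally, a witness can be made to report $Z$ to $Y$. Let $A_W^+$ be the set of chance vertices $Z$ such that $Z\in A_W$ or a $Z$-chain starts at $W$.

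For a live decision $X$, let $T_X$ be the smallest set containing $Y$ and closed under the following rules, where $R_X=T_X\setminus C_X$.

- **(R1)** If a live decision $W$ has a parent in $R_X$, add $W$ and $A_W^+$.
- **(R2)** If the family of a live chance vertex meets $R_X$, add its chance members, and add $A_W^+$ for each unobserved decision $W$ in it.
- **(R3)** If $Z\notin C_X$ has a witness disjoint from $C_X$, add $Z$.

Thus a live decision lies in $T_X$ exactly when it has a parent in $R_X$. A *detour* is a path $N\to V_1\to\dots\to V_n\to X$ with $n\ge1$, $X$ live, $N\in R_X$, and no $V_j$ live.

Start with no marks. If some live $X$ has an unmarked parent in $T_X$, mark that edge. Otherwise, mark the last edge of a shortest detour. Stop when neither is possible.

**Definition 2.** A context $Z$ is *needed* by $X$ if, in the final marking, $X$ is live and either

1. $Z\in A_X$, or
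2. some chance vertex $V$ has a witness $P$ with $(\{V\}\cup P)\cap C_X=\{Z\}$.

Each edge is marked at most once. The tests involving witnesses reduce to reachability after enumerating $V,W_1,W_j,W_{j+1}$. Hence the procedure takes polynomial time.

**Lemma 1.** At every stage, for live decisions $X$ and $W$:

- (a) If $W\notin T_X$, then $R_X\subseteq R_W$. If $R_X=R_W$, then $T_X=T_W$.
- (b) $T_X$ contains every context in $\mathbf S$ other than $X$.
- (c) $R_X$ contains every live chance descendant of $X$.

*Proof.* (a) If $W\notin T_X$, then $C_W\cap R_X=\emptyset$. A witness used in (R3) lies in $R_X$ by (R1), so it avoids $C_W$. The derivation of $R_X$ is therefore valid for $W$. For the second claim, $T_X\setminus R_X$ is produced by (R1) and (R2), which depend only on $R_X$.

(b) For a chance context, apply (R2) along the sequence in (S2), starting from $Y$. An observed decision in $\mathbf S$ other than $X$ then has its private context in $R_X$.

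(c) Use reverse topological induction on the descendant $V\ne Y$. If $V$ has a live chance child, apply (R2). If it is a context in $\mathbf S$, apply (b). Otherwise $V\in A_W$ for a live descendant $W$ of $X$. Apply (R3) if $W$ is priced, (b) and (R1) if $W$ is observed and in $\mathbf S$, and (R2) at a live chance child if $W$ is unobserved. ∎

**Corollary 2.** Under (A) and (C), the graph is auditable and every context is needed. Thus Theorem 1 implies the theorem of Carey, Lee and Evans.

*Proof.* We show that the whole vertex set is secure. Condition (A) gives (S1). The path in (C) must begin $\pi_X\to X\leftarrow Z$. If $Z$ is a chance vertex, its subsequent non-colliders are latent, so its subsequent colliders are chance vertices. This gives (S2). If $Z$ is a decision, some context of $Z$ lies outside the conditioning set, and that context is private. This gives (S3). By Lemma 1(b), every edge into a decision is marked. ∎

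### 4.3 Unneeded contexts are immaterial

We use the final marking. The argument combines a static formulation in the style of Witsenhausen (1988) with the idea of fixing irrelevant variables, as in Lee and Bareinboim (2020). Both MEUs are continuous in the model's probabilities, so we may assume these are strictly positive.

Let $F_X$ be the set of live chance vertices outside $R_X$, and let $D_X$ be the set of decisions in $T_X\cap C_X$. Call $F_X\cup D_X$ the *inputs* of $X$. A *$D$-path* is a path of decisions whose edges $W\to W'$ satisfy $W\in D_{W'}$. All such edges are marked. By Lemma 1(a), every live decision $W\notin R_X$ satisfies

$$W\in D_X,\qquad\text{or}\qquad F_W\subseteq F_X\ \text{ and }\ D_W\cap R_X=\emptyset. \tag{2}$$

A *relaxed policy* makes each live decision a function of its inputs. It extends each assignment $c$ of the live chance vertices other than $Y$ to a *play*, by computing the decisions in order. By (2), the inputs of $X$ determine every live vertex outside $R_X$ in a play. The value of a relaxed policy is

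$$J=\sum_c \mathbb E[Y\mid \mathrm{pa}_Y]\prod_{V\ne Y\text{ live, chance}}P(v\mid \mathrm{pa}_V),$$

where each term is evaluated at the play extending $c$.

**Lemma 2.** The MEU is at most the maximum of $J$.

*Proof.* Take an optimal policy, and fix the noise of the non-live chance vertices at values that do not lower its expected utility. Non-live vertices are now functions of their parents. As there are no detours, each live decision $X$ is a function of earlier live vertices outside $R_X$. By (2) and topological induction, it is a function of its inputs. ∎

Order all domains. List the plays of a relaxed policy in lexicographic order of $c$. From now on, fix a maximiser of $J$ whose list is lexicographically least.

Let $B$ be a set of live chance vertices other than $Y$. A live decision $W$ is *tied* to $B$ if $A_W^+\cap B\ne\emptyset$, and is a *spectator* of $B$ if $T_W\cap B=\emptyset$. The family of a live chance vertex is *affected* if it meets $B$ or contains an unobserved tied decision.

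**Lemma 3.** Let $X$ be a spectator of $B$.

- (a) Tied decisions lie outside $T_X$.
- (b) Affected families avoid $R_X$, $X$, and the descendants of $X$.
- (c) If a $D$-path of positive length runs from $X$ to a tied decision, then $X$ is tied. The path without its last vertex is a witness for a member of $B$.

*Proof.* Part (a) follows from (R1), and (b) from (R2) and Lemma 1(c).

For (c), suppose a vertex after $X$ is observed and in $\mathbf S$. Then it and all later vertices lie in $T_X$, contrary to (a). The last vertex is observed, since otherwise its live chance child would contradict (b). So all vertices after $X$ are priced, and by (S3) so is $X$.

The last vertex starts a $Z$-chain for some $Z\in B$. The end of that chain is itself a witness for $Z$, and it descends from $X$. Since $Z\notin T_X$, rule (R3) forces $Z\in C_X$. Concatenating the paths gives a $Z$-chain with the required witness. ∎

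**Lemma 4 (Exchange).** Let $v$ be a play, and let the assignment $v'$ differ from $v$ only on $B$ and on unobserved tied decisions. Let $H$ be a set of observed tied spectators. Suppose $v'$ obeys the rules of the tied decisions outside $H$. If $H\ne\emptyset$, suppose also that some play agrees with $v'$ on those decisions and on the inputs of all tied decisions. Then $v'$ is a play.

*Proof.* We use induction on $|B|$, the empty case being trivial. Let $\mathcal U$ consist of $H$ and the untied spectators.

*Step 1: $v'$ obeys every rule outside $\mathcal U$.* Let $W$ be neither tied nor a spectator. Then $B'=B\cap F_W$ is a proper subset of $B$, and $W$ is a spectator of $B'$. Change $v$ to agree with $v'$ on $B'$ and on the unobserved decisions tied to $B'$, obtaining $v''$.

A decision $W'$ tied to $B'$ has $F_{W'}\subseteq F_W$ by Lemmas 3(a) and 1(a). So $W'\notin H$, and its inputs and action agree in $v'$ and $v''$. By induction, with empty $H$, the assignment $v''$ is a play. It agrees with $v'$ on $W$ and its inputs, which proves the claim. We may now assume $\mathcal U\neq\emptyset$.

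*Step 2: two matching sets of plays.* Let $K$ consist of $B$, the affected families, the tied decisions outside $H$, and the inputs of all tied decisions. By Lemma 3, $K$ avoids $R_X$ for every $X\in\mathcal U$. Obtain $K^\circ$ by removing the decisions reachable from $\mathcal U$ by $D$-paths, including paths of length zero. By (2), each member of $\mathcal U$ can compute $K^\circ$ from its inputs using only rules outside $\mathcal U$.

A play that agrees with $v$, or with $v'$, on $K^\circ$ agrees with it on $K$. Indeed, if $H=\emptyset$ then $K^\circ=K$ by Lemma 3(b,c). Otherwise the members of $H$ have identical inputs, by Lemmas 3(a) and 1(a). These inputs lie in $K^\circ$, by Lemma 3(c) and acyclicity, and they determine $K$. Since $B$ and the affected families lie in $K^\circ$, the additional hypothesis gives the claim.

Let $\Omega$ and $\Omega'$ be the sets of chance assignments whose plays agree on $K^\circ$ with $v$ and $v'$ respectively. For a play $u$ over $\Omega$, obtain $u'$ by overwriting $K$ with its values in $v'$. Step 1 applies to $u'$, so $u'$ obeys every rule outside $\mathcal U$. Its chance assignment therefore lies in $\Omega'$. The same argument runs in reverse. Overwriting $B$ is thus an order-preserving bijection $\Omega\to\Omega'$.

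*Step 3: exchanging the plays.* Modify the rules in $\mathcal U$ as follows. Whenever the computed value of $K^\circ$ is that of $v'$, act as if $B$ had its value in $v$. The plays over $\Omega'$ become the assignments $u'$, and no other play changes.

The term of $J$ at $u'$ is $\rho$ times the term at $u$. Here $\rho>0$ comes from the affected families, so it is independent of $u$. Writing $J(\Omega)$ for the contribution of $\Omega$, optimality gives $\rho J(\Omega)\le J(\Omega')$. The reverse modification gives the opposite inequality, so both modifications are optimal.

If the lists of plays over $\Omega$ and $\Omega'$ differed outside $K$, one modification would lower the full list lexicographically. Hence they agree, and $v'$ is a play. ∎

*Proof of Theorem 1, "only if".* Let $X$ be live, and obtain $C'$ from $C_X$ by deleting at most one unneeded context. We show that plays $v,w$ that agree on the live members of $C'$ also agree at $X$.

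Put $B=F_X\setminus C'$. Then $X$ is a spectator of $B$. By (R3) and Definition 2,

$$\text{no member of }B\text{ has a witness disjoint from }C'. \tag{3}$$

Let $\Delta$ be the set of decisions outside $R_X$, either observed or equal to $X$, at which $v$ and $w$ differ. It avoids $C'$ and $T_X$, so its members other than $X$ are priced.

Suppose $\Delta\neq\emptyset$. Among its members $W$ with $D_W\cap\Delta=\emptyset$, choose one with $R_W$ maximal. Put $B'=B\cap F_W$. The inputs of $W$ differ in $v$ and $w$ only on $B'$. Moreover, $W$ is a spectator of $B'$: either $W=X$, or this follows from (3).

By (2) and maximality, each member of $\Delta\setminus R_W$ is reached by a $D$-path within $\Delta$ from some $W_1$ with $R_{W_1}=R_W$. This $W_1$ is also a spectator of $B'$. Lemma 3(a,c) and (3) now show that no decision tied to $B'$ has an input in $\Delta$.

Let $H$ be the set of members of $\Delta$ tied to $B'$. They are observed, because an unobserved $X$ is untied. By maximality they have the same set $R$ as $W$, so they are spectators of $B'$.

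Change $v$ to agree with $w$ on $B'$ and on the unobserved decisions tied to $B'$. The result $v'$ agrees with $w$ on the tied decisions outside $H$ and on the inputs of all tied decisions. By Lemma 4, it is a play. It also agrees with $w$ on the inputs of $W$, so $w_W=v'_W=v_W$, a contradiction.

Thus the plays of our relaxed policy are generated by an ordinary policy that uses only live contexts and ignores any one chosen unneeded context. Non-live decisions may be constant. This policy has expected utility $J$, so it is optimal by Lemma 2. ∎

### 4.4 Models for needed contexts

Fix a context $Z_0$ needed by $X_0$.

#### 4.4.1 Constraints

In a *constrained model*, each action is a tuple of components. A component is either free or governed by one constraint, which confines it to a nonempty set. We allow three kinds.

- A *secure constraint* applies to a decision in $\mathbf S$, and the permitted set depends on its contexts in $\mathbf S$. Its rank is $0$.
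- In an *edge constraint*, the permitted set depends on one marked chance parent. Its rank is $2i$ if that edge was marked at step $i$.
- A *chain constraint* applies to a witness $W_1,\dots,W_j$ for $Z$ with $j<m$. A component of $W_1$ must equal a given function $g(Z)$, and components of $W_2,\dots,W_j$ must copy it in turn. Its rank is $2i+1$, where $i$ is the last step at which $Z\to W_m$ or an edge of the chain was marked.

A policy is *compliant* if its actions obey the constraints for every assignment of chance values. The model *separates* if some compliant policy is strictly better than every compliant policy in which $X_0$ ignores $Z_0$. We seek a separating model without constraints. Small changes of probabilities preserve separation, so before each construction we make the probabilities strictly positive.

We enlarge models by adding components, and call the previous values *old*. Two operations will recur.

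*Reading.* Every live vertex has a directed path to $Y$ whose edges enter chance vertices, lie within $\mathbf S$, or are marked and leave chance vertices. We can copy any function of the vertex along this path, using constraints at the decisions. We then say that $Y$ *reads* that function.

*Auditing.* We can let $Y$ read components of a live decision $W$ only when an independent *switch* is on, which happens with probability $\varepsilon$. Otherwise $Y$ reads "off".

If $W$ has a live chance child, put the switch there. If not, $W\in\mathbf S$ has a decision child $W'\in\mathbf S$. When $W'$ is observed, put the switch at its private context, and constrain $W'$ to report accordingly. When $W'$ is unobserved, constrain it to copy the components, and put the switch at its live chance child.

In all cases the switch affects only vertices after $W$. When it is off, the audit adds only constants to any context.

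#### 4.4.2 Probes

A probe occasionally makes the decisions that could inform $X$ follow a script. Because the script can reproduce any ordinary play, $X$ cannot tell that it is being tested. Random audits are a standard incentive device (Border and Sobel, 1987), and indistinguishable test rounds are familiar from cryptography. The task here is to fit them into the graph.

Fix a stage of the marking and a live decision $X$, and write $T=T_X$ and $R=R_X$. Take a constrained model in which all edge constraints on decisions before $X$ concern edges marked by this stage.

A *script* is an assignment of old values to the vertices before $X$ that obeys their secure and edge constraints. A *key* is a script or the symbol $\bot$. Each chance vertex $V\in R$ independently draws a key $\kappa_V$, which is $\bot$ with probability $1-\varepsilon$ and is otherwise a uniform script. Put $\kappa=\kappa_Y$.

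A chance vertex $V\in T$ *fits* a key $k$ if both of the following hold:

- if $V\in R$, then $\kappa_V=k$;
- if $k$ is a script and $V$ precedes $X$, then the old value of $V$ is $k_V$.

Following a derivation of $T$, the utility runs the tests below. Each test *passes*, *aborts* or *fails*, and testing stops at the first abort or failure. An audit passes when its switch is off. We write $U$ for the earlier member of $R$ that triggers the rule.

1. *A decision $W$ enters $R$.* Give it a free component $\kappa_W$, which honestly copies $\kappa_U$. Audit it, and fail if it differs from $\kappa$.
2. *A vertex $Z\in A_W^+$ enters by (R1).* Take the path consisting of $W$ if $Z\in A_W$, and otherwise a $Z$-chain from $W$. Each decision on it announces a key or "none". An edge constraint lets the last decision announce a key only if $Z$ does not fit it. Honestly, $W$ announces $\kappa_U$ if $Z$ does not fit it, and "none" otherwise, and the others copy. Read all announcements. Pass if all are "none", abort if all are $\kappa$, and fail otherwise.
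3. *A vertex $Z$ enters by (R2), through the family of $V$.* Let $V$ compute whether $Z$ fits $\kappa_U$. Read the answer, and abort if it is negative. If $Z$ enters through an unobserved decision, an edge constraint makes that decision pass the old value and any key of $Z$ to $V$.
4. *A vertex $Z$ enters by (R3).* Constrain its witness, which lies in $R$, to carry $\kappa_Z$ if $Z$ fits $\kappa_Z$, and an error symbol otherwise. Abort unless it carries $\kappa$.

Call the observed decisions in $T$ that precede $X$ *informants*. After the derivation comes one further test.

5. If $\kappa$ is a script, audit each informant. Fail if its old action differs from the script on a component not governed by a chain constraint.

Given a compliant old policy, adjust it at contexts that never occur so that it obeys the constraints everywhere. Its *honest extension* sets the new components as described. Each informant takes a key from a parent in $R$, and follows that key if it is a script whose prescription is permitted. Otherwise the old policy is used.

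A *state* specifies the old chance values, keys and switches. All states have positive probability. A state is *coherent* if every chance vertex in $T$ fits $\kappa$. It is *quiet* if all keys are $\bot$ and all switches are off.

**Lemma 5.**

- (a) The honest extension never fails. If it does not abort, the state is coherent and every member of $R$ holds the key $\kappa$.
- (b) Consider a compliant policy that never fails. In coherent states no test aborts, and informants follow any script. If the switches are also off, the new components of all contexts outside $R$ take fixed values.
- (c) For such a policy, let $k$ record the old values before $X$ in a quiet state. In the coherent state with the same old chance values, key $k$ and switches off, $X$ sees the same contexts.

*Proof.* Part (a) follows by induction through the tests.

For (b), use the same induction over all coherent states at once. In test 1, turning on the switch changes neither the action of $W$ nor coherence, so $\kappa_W=\kappa$. Test 2 cannot abort, because of its constraint, so it passes. Tests 3 and 4 pass by coherence. The argument for test 1 also applies to test 5. With switches off, the new components of contexts outside $R$ carry only "none", "off", or positive answers.

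For (c), use topological induction over observed decisions. Informants reproduce their old actions by (b), with chain components determined by the old chance values. The other observed decisions before $X$ have no parent in $R$, so they see unchanged contexts. The same is then true of $X$. ∎

**Lemma 6.** There is a separating constrained model.

*Proof.* All unspecified variables are constant.

If $Z_0\in A_{X_0}$ is a chance vertex, make it a fair bit and constrain $X_0$ to copy it. No compliant policy ignores it.

If $Z_0\in A_{X_0}$ is a decision, give $Z_0$ and $X_0$ one free bit each. Attach a probe for $X_0$ at the final stage. When $\kappa$ is a script, also audit $X_0$ and fail unless its bit is the scripted value of $Z_0$. The utility is $-1$ on failure and $0$ otherwise. Honest copying never fails. A policy that never fails and ignores $Z_0$ is impossible, since by Lemma 5(b) its other contexts would be identical under the two scripts.

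Otherwise, take $V$ and $P$ from Definition 2. Make $V$ a fair bit and constrain $P$ to carry it. Give $X_0$ a free bit, which $Y$ reads, and pay $1$ if the two bits match. With $Z_0$ the value is $1$. Without it the value is at most $1/2$, because the other contexts of $X_0$ are constant. ∎

### 4.5 Proving materiality

**Lemma 7.** If a separating constrained model exists, then one exists with only secure constraints.

*Proof.* We remove constraints of greatest rank one at a time, introducing only constraints of smaller rank. This process terminates.

Each removal attaches a probe with further tests, and subtracts a penalty $\lambda$ from the old utility on failure. We will check two properties: the honest extension never fails, and every compliant policy that never fails acts in quiet states as a compliant old policy. The new components of contexts will be constant in quiet states, so this old policy ignores $Z_0$ at $X_0$ whenever the new one does.

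These properties preserve separation. Non-quiet states have probability $O(\varepsilon)$, so we first take $\varepsilon$ small relative to the old gap. There are finitely many policies, so we can then take $\lambda$ large enough to exclude all that sometimes fail.

*An edge constraint of rank $2i$ on $Z\to X$.* Partition the values of $Z$ according to the permitted set. We remove the restriction on one class $E$ at a time, using a probe for $X$ at stage $i-1$. Appendix A treats edges marked by a detour. Otherwise $Z\in T$.

If $\kappa$ is a script that puts $Z$ in $E$, audit $X$ and fail if it violates the restriction. The honest extension passes by Lemma 5(a). A violation in a quiet state would recur under that state's script by Lemma 5(c), and would fail when audited.

*A chain constraint of rank $2i+1$.* Use a probe for $X=W_{j+1}$ at stage $i-1$. This is allowed: if step $i$ marked an edge from a chance vertex, its head is $W_m$, which does not precede $X$. The edge $W_j\to X$ was marked by step $i$, so $W_j$ is an informant. Let $W_h$ be the first informant in the witness. The components being freed remain exempt from test 5.

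Identify their domain with $\mathbb Z_q$, where we may assume $q\ge2$. Attach a nonzero shift $s\in\mathbb Z_q$ to each script. Let $W_{j+1},\dots,W_m$ each announce a value or "none". An edge constraint, of rank at most $2i$, restricts $W_m$ to $g(Z)$ or "none". The additional test requires the following.

- If $\kappa=\bot$, the freed components are equal and all announcements are "none".
- If $\kappa$ has shift $s$, all announcements equal one value $a$, and the freed components of $W_h,\dots,W_j$ equal $a+s$.

Honestly, $W_h$ adds the shift, $X$ announces $g(Z)$ exactly when $W_j$ carries a different value, and the others copy. This never fails.

Suppose a policy never fails, but its freed components equal $g(Z)+s$ with $s\ne0$ in a quiet state. Replay that state as in Lemma 5(c), with shift $s$. The decisions $W_1,\dots,W_{h-1}$ are not informants, and the test forces $W_h,\dots,W_j$ to carry $g(Z)+s$. The same induction therefore shows that $X$ sees unchanged contexts. It announces "none" and fails, a contradiction. ∎

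**Lemma 8.** If a separating model has only secure constraints, then there is a separating model without constraints.

The proof is in Appendix B.

*Proof of Theorem 1, "if".* Apply Lemmas 6, 7 and 8 in turn. In the resulting model, $Z_0$ is material for $X_0$. ∎

## 5 Toward a criterion for all graphs

### 5.1 The Lee–Bareinboim criterion is incomplete

In graph (1), take $\mathbf S=\{Y\}$. The marked edges are $Z\to W$, $C\to X$ and $C\to X'$, and the only witness is $W$, for $Z$. By Theorem 1, $Z$ can be material for $X$ but never for $X'$.

Lee and Bareinboim (2020, Theorem 2) remove a set of variables from the contexts of every decision in a set $\mathbf X'$. One requirement is $Y\perp\pi_{\mathbf X'}\mid\lceil\mathbf X'\cup\mathbf C'\rceil$, where $\mathbf C'$ consists of the retained contexts.

To remove $Z$ from $X'$ soundly, we must have $X\notin\mathbf X'$. But then $\pi_{X'}\to X'\leftarrow Z\to X\to Y$ is active, and the requirement fails. This answers the completeness question of Carey, Lee and Evans in the negative.

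### 5.2 Graphs that are not auditable

Any graph becomes auditable when we add edges from its observed decisions to $Y$. This only enlarges the set of models, so Theorem 1 gives a sound test of immateriality for all graphs.

That test is not always complete. Take chance roots $U,Z$ and decisions $W,X,X'$. Include the edges $U\to W\to X\to X'\to Y$ and $U\to Y$, and edges from $Z$ to $W,X,X',Y$.

Under any policy and for each value of $Z$, the final action takes at most $\min(|\mathrm{dom}\,W|,|\mathrm{dom}\,X|)$ values. So $W$ can send the index of that action, $X$ can forward it, and $X'$ can decode it. Hence $Z$ is never material for $X$, although it is needed once the extra edges are added.

## 6 Conclusion

In auditable graphs, the contexts that can be material are exactly those found by a polynomial-time marking procedure. This covers both chance observations and remembered decisions, without any assumption of solubility. The theorem concerns one utility vertex and freely chosen finite domains, and the models it constructs may be very large. We do not obtain a complete criterion outside the auditable class.

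## Appendix A: The detour case of Lemma 7

Suppose step $i$ used the detour $N\to V_1\to\dots\to V_n=Z\to X$. Decisions among the $V_j$ are unobserved. Since the detour is shortest, two further facts hold at stage $i-1$.

- For $j\ge2$, the vertex $V_j$ has no parent in $R$, and its only parent on the detour is $V_{j-1}$.
- No live decision outside $T$ observes any of $V_1,\dots,V_{n-1}$. Otherwise Lemma 1(a) would give it a shorter detour.

### A.1 A code that resists relabelling

Let $\Gamma$ be the complete graph on $\{0,1,2,3,4\}$ with the edges $01$ and $02$ removed. Suppose $g$ maps its vertex set to itself, and every edge contains the image of some edge. We claim that $g$ is an automorphism fixing $0$.

The set $I$ of vertices outside the image is independent. Every neighbour of $I$ has at least two preimages, so $I$ has at most $|I|$ neighbours. But every nonempty independent set in $\Gamma$ has more neighbours than members. Thus $g$ is bijective, and $g^{-1}$ preserves edges. Finally, $0$ is the only vertex of degree two.

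### A.2 The model

A *command* is one of the eight edges of $\Gamma$, or "idle". Attach an edge to each script. The key of $N$ then specifies a command, with $\bot$ specifying idle.

Each decision $V_j$ outputs a free command, and honestly copies its predecessor's. Each chance vertex $V_j$ *receives* its predecessor's command, except that with probability $\delta$ idle is replaced by a uniform edge. We call this a *glitch*. For $j<n$, the vertex outputs what it receives.

The vertex $Z$ has a new component $u$. If $Z$ receives idle, then $u=0$ and its old value is generated as before. If it receives an edge, then $u$ is a uniform endpoint and, independently, its old value is uniform in $E$.

Give $X$ a free report, honestly equal to $u$, and audit $X$ after the probe's tests.

- If $\kappa$ has edge $f$, fail unless the report lies in $f$ and the old action obeys the restriction for $E$.
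- If $\kappa=\bot$ and the report is nonzero, subtract a *fine* $\lambda'$. This does not count as a failure.

We now consider only states of positive probability, and require quiet states to have no glitch. Lemma 5(b) remains valid for the probe's components. Turning on a switch may require a different value at $Z$, but $Z\notin T$, so coherence is unaffected.

The honest extension never fails, and is fined only after a glitch. Choose $\varepsilon$ small. Next choose $\lambda'$ large enough to exclude policies fined in a glitch-free state, uniformly for $\delta\le1/2$. Then choose $\delta$ so that both $\delta$ and $\lambda'\delta$ are small, and finally choose $\lambda$. It remains to analyse a compliant policy that never fails and is never fined without a glitch.

### A.3 Behaviour in quiet states

Fix a quiet state $\omega$ in which the old value of $Z$ lies in $E$, and let $k$ be its script. A *trial for $f$* is a coherent state with the same old chance values, script $k$, edge $f$, and switches off.

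The induction of Lemma 5(c), with the second fact above, shows that in trials the contexts of $X$ depend only on $u$. They equal its contexts in $\omega$ when $u$ has the same value. Observed decisions before $Z$ take the same old actions as in $\omega$.

Let $g(u)$ be the resulting report of $X$. For each $f$, there is a trial in which $Z$ receives an edge, using a glitch if necessary. Both endpoints must be mapped into $f$. By A.1, $g$ is an automorphism fixing $0$. In every trial for $f$, therefore, $Z$ receives $g^{-1}(f)$. Idle is excluded because a glitch could replace it by any edge.

An audit in $\omega$ incurs no fine, so $g(u)=0$ and hence $u=0$. If $Z$ received an edge in any quiet state, we could choose $\omega$ with a nonzero endpoint. Thus in all quiet states $Z$ receives idle, follows its old distribution, and is reported as $0$.

The trial for $g(\{0,3\})$ permits $u=0$, and then $X$ sees the same contexts as in $\omega$. So $X$ obeys the restriction in $\omega$.

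Finally, take a chance vertex $V_j$ with $j<n$. By the first fact above, in the absence of later glitches its output determines the command received by $Z$. It does so through the same function in $\omega$ and in all trials. The eight edges $f$ therefore require eight distinct outputs. None is idle, since a glitch could replace idle by the output for another $f$. Hence every edge output by $V_j$ leads to an edge at $Z$, and $V_j$ outputs idle in $\omega$.

This last conclusion does not depend on the later value of $Z$, so it holds in every quiet state. All new components of contexts are therefore constant in quiet states, and the induced old policy is compliant. ∎

## Appendix B: Proof of Lemma 8

Let $\mathbf P$ be the set of chance contexts in $\mathbf S$. We first let the utility depend on $\mathbf P$ in a limited way. We then use private contexts to stop decisions from hiding extra messages in their actions.

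### B.1 Utilities that depend on secure contexts

**Lemma 9.** Take a model in which $Y$ has an arbitrary finite domain and each $V\in\mathbf P$ has a fresh uniform component $t_V\in\mathbb Z_3$, its *tag*. Let $f$ be a real function of the values of $\mathbf P\cup\{Y\}$ that sums to zero over each tag. Then some model with the same policies has expected utility $\alpha\,\mathbb E f$ under every policy, for a constant $\alpha>0$.

*Proof.* Grow a set $Q$ from $\{Y\}$ by adding the family of a vertex $V$ whenever

1. $V$ is a latent member of $Q$, or
2. $V\in\mathbf P$ is reached from a latent $U\in Q$ by a directed path with latent interior.

Use each $V$ at most once.

Suppose a latent member of $Q$ has a chance child $V\in\mathbf S$. Follow a directed path in $\mathbf S$ from $V$ to the first member of $\mathbf P\cup\{Y\}$. That vertex's family is added, and working backwards, so is the family of $V$. By (S2), eventually $\mathbf P\subseteq Q$.

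Now undo the steps in reverse order. We maintain a function of the current $Q$ that sums to zero over the tags of the vertices used in the remaining steps of type 2.

For a step of type 1, let $V$ copy the newly added variables, and take their values from that copy.

For a step of type 2, let $U$ draw a uniform guess $\gamma$ of the newly added variables other than $t_V$, and an independent uniform $\tau\in\mathbb Z_3$. Pass these along the latent path. Let $V$ set $t_V=\tau$ if the guess is right, and draw a fresh tag otherwise. In the function, substitute $\gamma$ and $\tau$ for the corresponding arguments.

The previous variables keep their joint law, and $\gamma$ is independent of them. Given a wrong guess, $\tau$ is independent and uniform, so the contribution is zero. The expectation is therefore divided by the number of possible guesses. The zero-sum property for earlier steps is retained, and no context gains a component. At the end we have a function of $Y$ alone, which we take as the utility. ∎

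### B.2 The model

Give every $V\in\mathbf P$ a tag. For each $U\in\mathbf S\setminus\{Y\}$ choose a child in $\mathbf S$ as its *successor*. Its *exit* is the first later member of $\mathbf P\cup\{Y\}$ reached by following successors. Choose successors in reverse topological order, making each exit as late as possible. Then

$$\text{if }W\to X\text{ are decisions in }\mathbf S,\text{ the exit of }W\text{ comes after }X. \tag{4}$$

Each $U\in\mathbf S$ has a mail component. Its *incoming mail* $m_U$ is a vector over $\mathbb Z_3$. For each $U'$ with successor $U$, it lists the tag of $U'$ if $U'\in\mathbf P$, and the mail component of $U'$ otherwise. A chance vertex sets its mail component to $m_U$.

For a decision $X\in\mathbf S$, let $i_X$ be the tuple of actions of its decision parents in $\mathbf S$. If $X$ is observed, enlarge its old action set to a set $\Sigma_X$ larger than the domain of $i_X$. Old mechanisms and constraints treat the added elements as a fixed old action.

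With probability $\varepsilon$, the private context of an observed $X\in\mathbf S$ shows a uniform *instruction* $(p,\sigma)$. Here $p$ is a shift of the mail and $\sigma$ is an injection from the domain of $i_X$ into $\Sigma_X$. The intended *protocol* is as follows, where $a$ is any permitted old action.

- An unobserved decision plays $(m_X,a,i_X)$.
- An observed decision without an instruction plays $(m_X,a)$.
- An instructed decision plays $(m_X+p,\sigma(i_X))$.

The action sets are the corresponding products, and there are no constraints.

If a decision in $\mathbf S$ has a chance child in $\mathbf S$, copy its action through latent vertices to a member of $\mathbf P\cup\{Y\}$. That vertex displays the action only when an independent switch is on, with probability $\varepsilon$.

Under the protocol, each coordinate of the mail at $\mathbf P\cup\{Y\}$ is one tag plus instructed shifts. Subtracting the shifts defines a report $\hat t_V$ of each tag under any policy. Call an outcome *consistent* if this mail and the displayed actions could arise from the protocol, with tags $\hat t$ and the actual instructions and old values of $\mathbf P$.

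Let $y$ be the old utility, and regard $y$ and the components just added at $Y$ as the value of $Y$. Apply Lemma 9 to

$$f=\bigl(\lambda\,\mathbf 1[\text{consistent}]+y\bigr)\prod_{V\in\mathbf P}\frac{3\cdot\mathbf 1[\hat t_V=t_V]-1}{2}.$$

Following the protocol with a compliant old policy earns $\lambda$ plus its old value, up to $O(\varepsilon)$. For large $\lambda$, we need only compare it with policies that are always consistent and always have $\hat t=t$. Fix such a policy.

### B.3 Recovering an old policy

A state now specifies old chance values, tags, instructions and switches. All states have positive probability.

For an observed $X\in\mathbf S$, define its *decoded action* $\hat X$ as follows. Give all later observed decisions in $\mathbf S$ fixed instructions, and turn on the switches for $X$ and all later decisions. Fix a shortest path of decisions in $\mathbf S$ from $X$ to one with a chance child in $\mathbf S$. Start from the displayed action at its end, and recover each predecessor's action according to the protocol, inverting the injections.

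If $X$ has a chance child, (S3) shows that $\hat X$ is its actual action. For unobserved $X\in\mathbf S$, define $\hat X$ to be its actual action. Thus chance vertices always receive decoded actions.

Suppose all observed decisions in $\mathbf S$ before $X$ are instructed. Consistency then says that $\hat X$ follows the protocol, applied to the tags and the parents' decoded actions. Let $X$ be observed and vary only its instruction. Then $\hat X$ takes every value in the action set, and it is a function of the actual action, since no other decision sees that instruction. This function is therefore a bijection, and some instruction produces each actual action.

Proceeding in topological order, we can thus supply any missing instructions without changing any actual or decoded action. Doing so before $X$ shows that $\hat X$ follows the protocol in every state. Write $\hat i_X$ for the decoded tuple of its parents. Call the contexts that $X$ uses, apart from its instruction, its *view*.

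*The view determines $\hat i_X$ and the decoded old action.* For unobserved $X$, both are part of its action. For observed $X$ at a fixed view, the instructions $(0,\sigma)$ and $(0,\sigma')$ give the same action exactly when $\sigma(\hat i_X)=\sigma'(\hat i_X)$. This identifies $\hat i_X$. The uninstructed old action is $\sigma(\hat i_X)$, for any instruction $(p,\sigma)$ giving the same actual action.

*With switches off, $\hat i_X$ and the other contexts determine the view.* Take a fully instructed state and vary the instructions of the decision parents of $X$ in $\mathbf S$. Every tuple $\hat i_X$ occurs. The other contexts of $X$ stay fixed: by (4) the mail at earlier members of $\mathbf P$ is unchanged, and by (S3) decisions outside $\mathbf S$ observe no decision in $\mathbf S$. With those contexts fixed, the map from actual to decoded parent tuples is onto. The two domains have equal size, so it is bijective.

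Now fix the tags, with no instructions and all switches off. The decoded mail is constant. By the last two paragraphs, each decoded old action is a function of the old contexts used by that decision. The same holds for decisions outside $\mathbf S$, whose contexts have gained only constants. We obtain a compliant old policy with the same conditional expectation of $y$, and it ignores $Z_0$ at $X_0$ if the new policy does.

The remaining states have probability $O(\varepsilon)$. Choosing $\varepsilon$ small and then $\lambda$ large therefore preserves separation. ∎
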